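\documentclass[10pt]{article}

\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\let\vec\boldsymbol
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^\intercal}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Evidence and Precision in Bayesian Model Averaging\\ with Many Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With many weak instruments, a posterior distribution may never find the relevant ones. We show that its error about the causal effect is nevertheless controlled by one observable quantity, the Bayes factor $B$ against all instruments being irrelevant. We work in the homoskedastic Gaussian model with one endogenous variable, valid instruments and known reduced-form covariance, and express the effect as an angle with a uniform prior. For every symmetric first-stage prior satisfying a mild condition on its scale, the probability that $\log B\ge J$ while a posterior draw misses by more than $\delta$ is at most a constant times $\exp(-J\delta^2/100)$. This holds in finite samples for every design and every true first stage. We then prove that, over any compact symmetric class of first stages, estimating the effect to precision $\delta$ is equivalent to testing relevance at level $\exp(-1/\delta^2)$, up to constants and a slight enlargement of the first stage. For model averaging with the hyper-$g/n$ prior we obtain adaptive contraction rates. With orthogonal instruments and sparse weak coefficients, the effect is estimable above the Ingster--Donoho--Jin detection boundary and not below it, and this posterior attains the optimal exponent everywhere above it.
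\end{abstract}

\section{Introduction}

An instrumental variable (IV) analysis is only as precise as its instruments are strong. With a few instruments chosen in advance, strength is measured by the concentration parameter $\mu^2$ and diagnosed by the first-stage $F$ statistic. With a long list of candidates, neither is adequate. The same value of $\mu^2$ may be carried by one instrument, which is easy to find, or spread over thousands, where it may be useless. Any method that searches the list also adds noise of its own. It is then unclear how well the causal effect can be estimated, and whether a given method gets close.

\citet{SS} address the choice of instruments by Bayesian model averaging (BMA), building on \citet{KL}. Their procedure, gIVBMA, is intended for many weak instruments among other settings, and they study that case by simulation. Their theorem concerns a fixed model space: as the sample grows, conditional Bayes factors favour the true model. When instruments are individually weak, the true model cannot be recovered, and the prior on the first stage is never dominated by the data. This paper asks what model averaging learns about the effect in that situation.

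Our starting point is a quantity that \citet{SS} report, the posterior probability that there are no instruments. When all candidates are valid, it is inversely proportional to the Bayes factor $B$ for relevance. We obtain three results for the Gaussian model with one endogenous variable, valid instruments and known reduced-form covariance.

First, evidence of relevance guarantees precision (Theorem~\ref{thm:main}). On the event $\log B\ge J$, the posterior lies within order $J^{-1/2}$ of the true effect, measured as an angle, with Gaussian tails. The angle has a uniform prior. The first-stage prior can have any symmetric shape, however badly it describes the truth, provided its overall scale has a suitable hyperprior. The bound does not involve the number of instruments, their correlation or their coefficients.

Second, this relation also describes the limits of every other method (Theorem~\ref{thm:duality}). Over any compact symmetric class of first stages, an estimator with precision $\delta$ yields a test of relevance with error exponent of order $\delta^{-2}$. Such a test in turn yields a prior whose posterior has precision of order $\delta$. Each step multiplies the first stage by a fixed factor, which can be arbitrarily close to one. Questions about optimal rates with many instruments thus reduce to questions about signal detection.

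Third, the treatment-model prior of gIVBMA, with a hyper-$g/n$ hyperprior, is adaptive. For any design, its posterior contracts as fast as limited information maximum likelihood (LIML) on the best subset of instruments, among subsets strong enough to pay for the search (Theorem~\ref{thm:subset}). For orthogonal instruments with independent, identically distributed, symmetric and weak coefficients, it comes within a factor $\log^2 n$ of the best rate available when their distribution is known, provided the information grows faster than $\log^5 n$ (Theorem~\ref{thm:iid}). In particular, it can be consistent when $\mu^2/\sqrt p\to0$ for $p$ instruments and the largest first-stage statistics belong to irrelevant ones. The benchmark prior with fixed $g$, which also satisfies the conditions of the consistency theorem of \citet{SS}, can learn nothing in the same problem. The contraction rates persist with an estimated covariance if the residual degrees of freedom are proportional to $n$.

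Two cases are well understood in the classical literature. Without structure on the first stage, $\mu^2/\sqrt p\to\infty$ is sufficient for consistent estimation \citep{CS} and necessary \citep{MS}. With an approximately sparse first stage that can be estimated accurately, the Lasso gives efficient estimates \citep{BCCH}. Theorem~\ref{thm:duality} extends the first of these thresholds to general classes in the Gaussian model, and Section~\ref{sec:example} treats a regime covered by neither.

On the Bayesian side, \citet{CI} introduced hierarchical priors for many instruments. \citet{Kol} shows that an isotropic Gaussian prior with an estimated scale reproduces LIML, and \citet{GLP} relate a flat prior on the concentration parameter to conditional frequentist inference. \citet{HHL} study shrinkage priors numerically. Learning the distribution of the first-stage coefficients to gain efficiency goes back to \citet{Lin} and \citet{BR}, and is used in Mendelian randomisation by \citet{ZCWS}. \citet{FNV} prove a Bernstein--von Mises theorem for the related errors-in-variables model with a fixed mixing distribution. General contraction theory \citep{GGV} requires prior mass near the true distribution. Theorem~\ref{thm:main} requires neither this nor rotation invariance, and it applies when the first stage cannot be estimated consistently.

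Sections~\ref{sec:sampling} to~\ref{sec:posterior} set out the model, the priors and the posterior. Section~\ref{sec:results} states the general results, Section~\ref{sec:example} works out the sparse case, and Section~\ref{sec:conclusion} concludes.

\section{The sampling model}\label{sec:sampling}

\subsection{Model specification}

We use the fixed-instrument variant of \citet[Section S.2]{SS} with one endogenous variable:
\begin{align*}
\vec y=\vec x\tau+\vec W\vec\beta+\vec\epsilon,\qquad
\vec x=\vec Z\vec\Delta+\vec W\vec\gamma+\vec\eta .
\end{align*}
The covariates $\vec W$ include the intercept. Their coefficients have flat priors, so they can be projected out. We therefore take the fixed $n\times p$ matrix of instruments $\vec Z$ to be orthogonal to $\vec W$ and of full column rank, with $p<n$. The pairs $(\epsilon_i,\eta_i)$ are independent, identically distributed and centred Gaussian. The covariance $\vec\Omega$ of the reduced-form errors $(\epsilon_i+\tau\eta_i,\eta_i)$ is positive definite, with entries $\omega_{yy},\omega_{yx},\omega_{xx}$. As in \citet{Mor}, we treat it as known, until Subsection~\ref{sec:plugin}. True values carry the subscript $0$.

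\subsection{The effect as an angle}

Let $\tau_*=\omega_{yx}/\omega_{xx}$, $\omega_{y|x}=\omega_{yy}-\omega_{yx}^2/\omega_{xx}$ and $s_*=(\omega_{y|x}/\omega_{xx})^{1/2}$. Let the columns of $\vec O$ be an orthonormal basis for the column space of $\vec Z$. If the instruments are orthogonal, we use their normalised columns. Define
\begin{equation}\label{eq:angle}
\theta=\arctan\frac{\tau-\tau_*}{s_*},\qquad
\vec\lambda=\frac{\vec O\tp\vec Z\vec\Delta}{\omega_{xx}^{1/2}\cos\theta},\qquad
\vec D=\left[\frac{\vec O\tp\vec x}{\omega_{xx}^{1/2}}:\frac{\vec O\tp(\vec y-\tau_*\vec x)}{\omega_{y|x}^{1/2}}\right].
\end{equation}
The likelihood depends on the data through the $p\times2$ matrix $\vec D$, and
\begin{equation}\label{eq:D}
\vec D=\vec\lambda\,(\cos\theta,\ \sin\theta)+\vec N,
\end{equation}
where $\vec N$ has independent standard normal entries \citep[compare][]{Cham}. We write $\mu^2=\|\vec\lambda_0\|^2$.

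The pairs $(\vec\lambda,\theta)$ and $(-\vec\lambda,\theta+\pi)$ give the same distribution. We therefore regard angles modulo $\pi$ and write $\dist(\theta,\theta')\in[0,\pi/2]$ for their distance. For fixed $\tau_0$ and $\vec\Omega$, the quantities $\dist(\theta,\theta_0)$ and $|\tau-\tau_0|$ are of the same order when either is small.

\section{Prior specification}\label{sec:prior}

\subsection{Regular priors}

We call a prior \emph{regular with constant $K$} if $\theta$ is uniform, $\vec\lambda$ is independent of $\theta$ with a distribution $\nu$ that is invariant under $\vec\lambda\mapsto-\vec\lambda$, and
\begin{equation}\label{eq:regular}
\nu\{\vec u: c\vec u\in A\}\le K\,\nu(A)\qquad\text{for all Borel sets $A$ and all } c\in[2^{-1/2},1].
\end{equation}
The uniform prior on $\theta$ is a Cauchy prior on $\tau$.

Condition \eqref{eq:regular} concerns only the overall scale. Let $\vec\lambda=\sqrt g\,\vec\zeta$, where $\vec\zeta$ has any symmetric distribution and $g$ is independent of it with density $f$. Since $c^2g$ has density $c^{-2}f(\cdot/c^2)$, the condition holds if $f(g')\le (K/2)f(g)$ whenever $g\le g'\le2g$. It thus holds with $K=2$ for the hyper-$g$ and hyper-$g/n$ priors \citep{Liang} and for a half-Cauchy global scale. Mixtures of regular priors with constant $K$ are regular with constant $K$.

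\subsection{Model averaging priors}

A treatment model is a set $M\subseteq\{1,\dots,p\}$ of instruments with nonzero coefficients. We use the default model prior of \citet{SS} and the hyper-$g/n$ density with a fixed $a>2$,
\begin{equation}\label{eq:modelprior}
\Pi(M)=\frac1{p+1}\binom p{|M|}^{-1},\qquad f(g)=\frac{a-2}{2n}\left(1+\frac gn\right)^{-a/2}.
\end{equation}
We call both of the following \emph{default priors}.
\begin{itemize}
\item \textbf{Original scaling:} $\vec\Delta_M\sim N(\vec 0,g\,\omega_{xx}(\vec Z_M\tp\vec Z_M)^{-1})$, and $\tau$ has a fixed normal prior.
\item \textbf{Invariant scaling:} $\vec\Delta_M\sim N(\vec 0,g\,\omega_{xx}\cos^2\theta\,(\vec Z_M\tp\vec Z_M)^{-1})$, and $\theta$ is uniform.
\end{itemize}
In both, $M$, $g$ and $\tau$ are independent. Let $\vec P_M$ be the projection in $\R^p$ onto the columns of $\vec O\tp\vec Z_M$. Under the invariant scaling, $\vec\lambda\mid M,g\sim N(\vec0,g\vec P_M)$, so the prior is regular with $K=2$. The original scaling is that of gIVBMA. Our specification differs from the full gIVBMA prior in its treatment of the covariance and the covariates, and in not making $\tau$ part of a second $g$-prior.

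\section{Posterior inference}\label{sec:posterior}

For a regular prior, put
\[
\vec T_\theta=\vec D\,(\cos\theta,\ \sin\theta)\tp,\qquad
F(\vec t)=\int\exp\left(\vec u\tp\vec t-\tfrac12\|\vec u\|^2\right)\nu(d\vec u).
\]
The Bayes factor against $\vec\lambda=\vec0$ and the posterior of the angle are
\begin{equation}\label{eq:posterior}
B=\frac1\pi\int_{-\pi/2}^{\pi/2}F(\vec T_\theta)\,d\theta,\qquad
\Pi(d\theta\mid\vec D)=\frac{F(\vec T_\theta)}{\pi B}\,d\theta .
\end{equation}
For the default prior with invariant scaling,
\begin{equation}\label{eq:Fbma}
F(\vec t)=\sum_M\Pi(M)\int_0^\infty(1+g)^{-|M|/2}\exp\left(\frac{g\,\|\vec P_M\vec t\|^2}{2(1+g)}\right)f(g)\,dg,
\end{equation}
and the posterior probability that there are no instruments is $1/\{(p+1)B\}$.

In asymptotic statements, $\tau_0$ and $\vec\Omega$ are fixed, while $p$, $\vec Z$ and $\vec\Delta_0$ may change with $n$. The posterior \emph{contracts at rate} $\delta_n\to0$ if $\E\,\Pi(|\tau-\tau_0|>m_n\delta_n\mid\vec D)\to0$ for every $m_n\to\infty$.

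\section{Posterior contraction and optimality}\label{sec:results}

\subsection{The Bayes factor bounds the error}

\begin{theorem}\label{thm:main}
Let the data follow \eqref{eq:D} and let the prior be regular with constant $K$. For every $p$, $\vec\lambda_0$ and $\theta_0$, and all $J,\delta>0$,
\begin{equation}\label{eq:main}
\E\Big[\Pi\big(\dist(\theta,\theta_0)>\delta\mid\vec D\big)\,1\{\log B\ge J\}\Big]\le160\,K\exp\left(-\frac{J\delta^2}{100}\right).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:proofmain}.
\end{proof}

The true first stage need not lie in the support of the prior. A poor prior can make $B$ small, but it is unlikely to produce both a large $B$ and a misplaced posterior. Any search over instruments is already paid for inside $B$. The constants are not optimised, so the theorem should be read as a statement about rates and tails.

The proof studies the overlap $q=\vec\lambda_0\tp\vec u$ between the true first stage and a posterior draw $\vec u$. A large Bayes factor forces $q\gtrsim J$. Moving the angle by $\delta$ then costs about $q\delta^2$ in log likelihood. Condition \eqref{eq:regular} ensures that the noise can return only about $\sqrt q\,\delta$, even if $\|\vec u\|^2$ is far larger than $q$.

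\subsection{Estimation is equivalent to detection}

Let $\Lambda\subset\R^p$ be compact with $\Lambda=-\Lambda$. We say that $\Lambda$ is
\begin{itemize}
\item \emph{$(\delta,\alpha)$-estimable} if some estimator $\hat\theta$ in model \eqref{eq:D} has $\P(\dist(\hat\theta,\theta_0)>\delta)\le\alpha$ for all $\vec\lambda_0\in\Lambda$ and all $\theta_0$;
\item \emph{$(J,\alpha)$-detectable} if some test based on one draw from $N(\vec\lambda,\vec I_p)$ has level $e^{-J}$ at $\vec\lambda=\vec0$ and power at least $1-\alpha$ on $\Lambda$.
\end{itemize}
Estimators and tests may be randomised. The second notion involves neither the outcome nor the effect.

\begin{theorem}\label{thm:duality}
Fix $c>1$. There is a constant $C$, depending only on $c$, such that the following hold for every $p$, every compact symmetric $\Lambda\subset\R^p$ and every $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
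\item If $\Lambda$ is $(\delta,\alpha)$-estimable with $0<\delta\le1/C$, then $c\Lambda$ is $\big(1/(C\delta^2),\,4\alpha\big)$-detectable.
\item If $\Lambda$ is $(J,\alpha)$-detectable with $J\ge2\log(C/\alpha)$, there is a regular prior with $K=2$ such that, for all $s\ge c$, $\vec\lambda_0\in s\Lambda$, $\theta_0$ and $\delta>0$,
\[
\P(\log B<J/2)\le4\alpha,\qquad
\E\,\Pi\big(\dist(\theta,\theta_0)>\delta\mid\vec D\big)\le4\alpha+320\,e^{-J\delta^2/200}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:proofduality}.
\end{proof}

A posterior draw is itself an estimator, so part (b) is a converse to part (a). Together they show that the rate of any estimator on $\Lambda$ is attained by a posterior on $c^2\Lambda$. Averaging also gives adaptation. If the priors for classes $\Lambda_1,\Lambda_2,\dots$ are mixed with weights $w_1,w_2,\dots$, then $\log B$ falls by at most $\log(1/w_i)$ on the $i$th class, and Theorem~\ref{thm:main} still applies.

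Known detection thresholds now become thresholds for IV estimation. For example, take orthogonal instruments and the vectors with at most $k$ nonzero coordinates and norm $\mu$. The smallest sum of the two testing errors tends to zero if the ratio
\[
\frac{\mu^2}{k\log(1+\sqrt p/k)}
\]
tends to infinity, and tends to one if the ratio tends to zero \citep{CCT}. By Theorem~\ref{thm:duality}, uniformly consistent estimation of $\theta$ is possible in the first case and impossible in the second. For $k=p$ this is the familiar threshold $\sqrt p$.

\subsection{Adaptation of the default priors}

The prior in Theorem~\ref{thm:duality}(b) is tailored to the class. The next two results concern the default priors. For a nonempty model $M$, let
\[
\mu_M^2=\|\vec P_M\vec\lambda_0\|^2,\qquad I_M=\frac{\mu_M^4}{\mu_M^2+|M|}.
\]
The many-instrument standard error of LIML based on the instruments in $M$ is of order $I_M^{-1/2}$ \citep{Bek,Kol}.

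\begin{theorem}\label{thm:subset}
Let $M=M_n$ be any sequence of nonempty models with $I_M\ge256\{\log\binom p{|M|}+\log n\}$. Under either default prior, the posterior contracts at rate $I_M^{-1/2}$.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:proofsubset}.
\end{proof}

The instruments may be arbitrarily correlated, no coefficient needs to be large, and $M$ need not contain all relevant instruments.

A single subset is not always the right benchmark, because many instruments may each deserve a little weight. Suppose now that the instruments are orthogonal and that the coordinates of $\vec\lambda_0$ are independent draws from a symmetric distribution $G=G_n$. Define
\[
I(G)=p\;\E\left[\big(\E[\lambda\mid\lambda+\xi]\big)^2\right],\qquad \lambda\sim G,\quad\xi\sim N(0,1)\ \text{independent}.
\]
This is the Fisher information for $\theta$ available to someone who knows $G$. In the next result, probabilities include the draw of $\vec\lambda_0$.

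\begin{theorem}\label{thm:iid}
In this setting, let $G_n$ be supported on $[-A\sqrt{\log n},A\sqrt{\log n}]$ for a fixed $A$.
\begin{enumerate}[label=(\alph*)]
\item If $I(G_n)/\log^5n\to\infty$, then under either default prior the posterior contracts at rate $I(G_n)^{-1/2}\log^2n$.
\item The total variation distance between the distributions of $\vec D$ at angles $\theta$ and $\theta'$ is at most $\frac12I(G_n)^{1/2}\dist(\theta,\theta')$. Hence, if $I(G_n)\ge1$, every estimator, even one that uses $G_n$, has error at least $\frac12I(G_n)^{-1/2}$ with probability at least $\frac14$ at one of any two angles a distance $I(G_n)^{-1/2}$ apart.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:proofiid}.
\end{proof}

Part (b) is the usual information bound. Part (a) says that a point mass and one Gaussian slab lose at most a logarithmic factor, whatever the shape of $G_n$. The proof uses only values of $g$ near $1$. There the likelihood ratio of a single instrument behaves roughly like the inverse square root of its $p$-value, a score that also appears in the sparse detection method of \citet{HHCC}.

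\subsection{Estimated covariance}\label{sec:plugin}

Let $\hat{\vec\Omega}$ be the unbiased residual covariance from regressing $[\vec y:\vec x]$ on $[\vec Z:\vec W]$. It has $d=n-p-\operatorname{rank}(\vec W)$ degrees of freedom. Replace $\vec\Omega$ by $\hat{\vec\Omega}$ in the priors and throughout \eqref{eq:angle}, including the definition of $\theta_0$.

\begin{proposition}\label{prop:plugin}
For a regular prior with constant $K$ and $d\ge4$, the left side of \eqref{eq:main} is then at most
\[
\frac{1+3p/(d-3)}{J\delta^2/100-\log(160K)}
\]
whenever the denominator is positive. If $d/n$ is bounded away from zero, Theorems~\ref{thm:subset} and~\ref{thm:iid}(a) continue to hold.
\end{proposition}
\begin{proof}
The proof is in Section~\ref{sec:proofplugin}.
\end{proof}

\section{Sparse and weak instruments}\label{sec:example}

Take orthogonal instruments with $\log n=O(\log p)$, and fix $0<\vartheta<1$ and $r>0$. Independently for each $j$, let
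\begin{equation}\label{eq:sparse}
\lambda_{0j}=\pm\sqrt{2r\log p}\ \text{ with probability }\tfrac12p^{-\vartheta}\text{ each},\qquad\lambda_{0j}=0\ \text{ otherwise}.
\end{equation}
Define
\[
\kappa=\begin{cases}
1-2\vartheta+2r,& r\le\vartheta/3,\\
1-(\vartheta+r)^2/(4r),&\vartheta/3\le r\le\vartheta,\\
1-\vartheta,& r\ge\vartheta.
\end{cases}
\]

\begin{corollary}\label{cor:sparse}
Assume \eqref{eq:sparse}, with $\vec\Omega$ known.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa<0$, the total variation distance between the distributions of $\vec D$ at any two angles tends to zero.
\item If $\kappa>0$, the posterior under either default prior contracts at rate $p^{-\kappa/2+o(1)}$. No estimator has a better exponent, in the sense of Theorem~\ref{thm:iid}(b).
\item Replace the hyperprior in either default prior by the benchmark value $g=\max\{n,(p+1)^2\}$. If $r<(\sqrt2-\sqrt{1-\vartheta})^2$, the posterior probability of the empty model tends to one in probability. The posterior of $\tau$ then converges to its prior.
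\end{enumerate}
\end{corollary}
\begin{proof}
The proof is in Section~\ref{sec:proofsparse}.
\end{proof}

For $\vartheta>1/2$, we have $\kappa>0$ exactly when $r$ exceeds
\[
r^*(\vartheta)=\begin{cases}\vartheta-1/2,&\vartheta\le3/4,\\(1-\sqrt{1-\vartheta})^2,&\vartheta\ge3/4.\end{cases}
\]
This is the detection boundary of \citet{Ing} and \citet{DJ}. Throughout this range $\mu^2=p^{1-\vartheta+o(1)}$ is of smaller order than $\sqrt p$. If $1/2<\vartheta<3/4$ and $r^*(\vartheta)<r<(1-\sqrt{1-\vartheta})^2$, even the largest first-stage statistics come from irrelevant instruments. The averaged posterior still contracts at a polynomial rate.

Part (c) separates the two choices of $g$ used by \citet{SS}, the hyper-$g/n$ prior and their version of the benchmark prior of \citet{FLS}. At $\vartheta=r=0.6$, for instance, the first contracts at the optimal rate $p^{-1/5+o(1)}$, whereas the second returns the prior.

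\section{Conclusion}\label{sec:conclusion}

In the Gaussian model with valid instruments, model averaging can estimate a causal effect without finding the relevant instruments. Under a regular prior it is enough to establish that some are relevant, and the strength of that evidence bounds the error. Up to constants and a slight rescaling of the first stage, the best attainable evidence also determines the best attainable precision.

The results assume one endogenous variable and homoskedastic errors. They do not cover averaging over possibly invalid instruments or a prior on the covariance matrix, and they concern rates rather than the coverage of credible intervals. We do not know whether the logarithmic factor in Theorem~\ref{thm:iid} is needed.

\section*{Supplementary Material}

The notation and all proofs follow the references.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

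\section{Notation}

The standard normal density is $\phi$, and $\xi$ is a standard normal variable. We use $\P(|\xi|>t)\le e^{-t^2/2}$ without comment.

Under a regular prior, $F$ is even, so $\theta\mapsto F(\vec T_\theta)$ has period $\pi$. Multiplying $\vec D$ on the right by a rotation shifts the posterior and leaves $B$ unchanged. We may therefore take $\theta_0=0$ and $\theta\in[-\pi/2,\pi/2]$. Put $\vec N_\theta=\vec N(\cos\theta,\sin\theta)\tp$. This is a stationary process in $\theta\in\R$ with $N(\vec0,\vec I_p)$ marginals. The vectors $\vec T=\vec\lambda_0+\vec N_0$ and $\vec S=\vec N_{\pi/2}$ are independent, and
\begin{equation}\label{eq:two}
\vec T_\theta=\vec T\cos\theta+\vec S\sin\theta=(\vec\lambda_0+\vec N_\theta)-(1-\cos\theta)\vec\lambda_0 .
\end{equation}

\section{Derivations and Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Necessarily $K\ge1$. We may assume $\delta<\pi/2$ and $J\delta^2\ge100$, since the claim is trivial otherwise. Then $J>40$. Define a probability measure on $[-\pi/2,\pi/2]\times\R^p$ by
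\[
Q(d\theta,d\vec u)=\frac1{\pi B}\exp\left(\vec u\tp\vec T_\theta-\tfrac12\|\vec u\|^2\right)d\theta\,\nu(d\vec u).
\]
Its first marginal is the posterior \eqref{eq:posterior}. Let $q=q(\vec u)=\vec\lambda_0\tp\vec u$.

\paragraph{Step 1: small overlaps.}
We have $\vec u\tp\vec T_\theta=q\cos\theta+\vec u\tp\vec N_\theta$ with $0\le\cos\theta\le1$. On the event $\log B\ge J$, therefore,
\[
Q(q\le J/2)\le e^{-J/2}\,\frac1\pi\int_{-\pi/2}^{\pi/2}F(\vec N_\theta)\,d\theta .
\]
Since $\E F(\vec N_\theta)=1$,
\begin{equation}\label{eq:small}
\E\big[Q(q\le J/2)\,1\{\log B\ge J\}\big]\le e^{-J/2}\le e^{-J\delta^2/100}.
\end{equation}

\paragraph{Step 2: a stationary process.}
Fix $R\ge J$ and let
\[
F_R(\vec t)=\int_{q\le R}\exp\left(\vec u\tp\vec t-\tfrac12\|\vec u\|^2\right)\nu(d\vec u),\qquad V(\theta)=F_R(\vec\lambda_0+\vec N_\theta).
\]
The process $V$ is stationary. It is positive because $\nu(q\le0)\ge1/2$. Let $|\theta|\le\pi/4$ and $c=\cos\theta$. Integrating out $\vec S$ in the first representation in \eqref{eq:two} gives
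\[
\E[F_R(\vec T_\theta)\mid\vec T]=\int_{q(\vec u)\le R}\exp\left(c\,\vec u\tp\vec T-\tfrac12\|c\vec u\|^2\right)\nu(d\vec u)\le K F_R(\vec T)=KV(0).
\]
The inequality uses \eqref{eq:regular} and the fact that $q(\vec u)\le R$ implies $q(c\vec u)\le R$. The second representation in \eqref{eq:two} gives, for all $\theta$,
\begin{equation}\label{eq:tilt}
V(\theta)\le e^{R(1-\cos\theta)}F_R(\vec T_\theta)\le e^{R\theta^2/2}F_R(\vec T_\theta).
\end{equation}
Combining these two bounds with stationarity,
\begin{equation}\label{eq:incr}
\E\,\frac{V(s)}{V(s')}\le Ke^{R(s-s')^2/2}\qquad\text{whenever }|s-s'|\le\pi/4 .
\end{equation}

\paragraph{Step 3: a fractional moment.}
Let $h=R^{-1/2}<1/6$ and $\bar V(\theta)=h^{-1}\int_\theta^{\theta+h}V(s)\,ds$. This process is also stationary. Jensen's inequality gives $1/\bar V(0)\le h^{-1}\int_0^hV(s)^{-1}ds$. As $\pi/10+h<\pi/4$, it follows from \eqref{eq:incr} that
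\[
\E\,\frac{\bar V(s)}{\bar V(0)}\le Ke^{R(s+h)^2/2},\qquad0\le s\le\pi/10 .
\]
For $0\le\theta\le\pi/2$, write $\bar V(\theta)/\bar V(0)$ as a product of five ratios over steps of length $\theta/5$. H\"older's inequality and stationarity give
\begin{equation}\label{eq:frac}
\E\left[\left(\frac{\bar V(\theta)}{\bar V(0)}\right)^{1/5}\right]\le Ke^{R(\theta/5+h)^2/2}.
\end{equation}

\paragraph{Step 4: one cell.}
For $0\le\theta\le\pi/2$, let $A_{R,\theta}$ be the set of pairs $(s,\vec u)$ with $\theta\le s\le\min(\theta+h,\pi/2)$ and $R/2<q\le R$. On $[0,\pi/2]$ we have $1-\cos s\ge2s^2/5$, so $q(1-\cos s)\ge R\theta^2/5$ on this set. By \eqref{eq:two} and \eqref{eq:tilt}, respectively,
\[
\pi B\,Q(A_{R,\theta})\le e^{-R\theta^2/5}\,h\bar V(\theta),\qquad
\pi B\ge\int_0^hF_R(\vec T_s)\,ds\ge e^{-1/2}\,h\bar V(0).
\]
A probability is at most its fifth root. With $x=\theta\sqrt R$, \eqref{eq:frac} therefore yields
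\[
\E\,Q(A_{R,\theta})\le K\exp\left\{\frac1{10}-\frac{x^2}{25}+\frac12\Big(\frac x5+1\Big)^2\right\}
=K\exp\left\{\frac35+\frac x5-\frac{x^2}{50}\right\}\le5Ke^{-x^2/100}.
\]
The last step uses $x/5-x^2/100\le1$ and $e^{8/5}<5$.

\paragraph{Step 5: summation.}
Cover $(\delta,\pi/2]$ by the cells starting at $\theta=\delta+ih$, $i\ge0$. For these, $x^2\ge R\delta^2+i^2$, and $\sum_{i\ge0}e^{-i^2/100}\le1+5\sqrt\pi<10$. Negative angles are handled by replacing $\vec S$ with $-\vec S$. Hence
\[
\E\,Q(|\theta|>\delta,\ R/2<q\le R)\le100Ke^{-R\delta^2/100}.
\]
The values $R=2^jJ$, $j\ge0$, cover $q>J/2$. With $z=J\delta^2/100\ge1$, we have $\sum_{j\ge0}e^{-2^jz}\le e^{-z}/(1-e^{-1})\le1.59\,e^{-z}$. Adding \eqref{eq:small} proves \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:duality}}\label{sec:proofduality}

\subsubsection{From an estimator to a test}

We split one Gaussian observation into independent weaker ones, a standard device \citep[for example,][]{BBH}. Let $m=\lfloor(c^2-1)/(4\delta^2)\rfloor$. If $C$ is large enough, then $\delta\le\pi/8$ and $m\ge(c^2-1)/(8\delta^2)$. The vector
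\[
\vec v=(\cos2\delta,\ \sin2\delta,\ \dots,\ \sin2\delta)\tp\in\R^{m+1}
\]
satisfies $\|\vec v\|^2\le1+4m\delta^2\le c^2$.

Given $\vec Y\sim N(c\vec\lambda,\vec I_p)$, add to $\vec Y\vec v\tp/c$ an independent matrix whose rows are independent $N(\vec0,\vec I_{m+1}-\vec v\vec v\tp/c^2)$. The columns of the sum are independent, with distributions
\[
\vec Y_0\sim N(\vec\lambda\cos2\delta,\vec I_p),\qquad\vec Y_i\sim N(\vec\lambda\sin2\delta,\vec I_p),\quad i=1,\dots,m.
\]
Thus $[\vec Y_0:\pm\vec Y_i]$ follows \eqref{eq:D} with angle $\pm2\delta$. Let $\psi(\vec D)$ be the conditional probability that $\dist(\hat\theta,2\delta)\le\delta$ given $\vec D$, and put
\[
X_i=\psi([\vec Y_0:\vec Y_i])-\psi([\vec Y_0:-\vec Y_i])\in[-1,1].
\]
Reject when their average $\bar X$ is at least $1/2$.

If $\vec\lambda=\vec0$, the $X_i$ are independent and symmetric given $\vec Y_0$. By Hoeffding's inequality the level is at most $e^{-m/8}\le\exp\{-(c^2-1)/(64\delta^2)\}$. If $\vec\lambda\in\Lambda$, then $\E X_i\ge1-2\alpha$, because $\dist(2\delta,-2\delta)=4\delta$. Markov's inequality for $1-\bar X$ gives $\P(\bar X<1/2)\le4\alpha$. This proves (a).

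\subsubsection{From a test to a prior}

Let $b=\alpha e^J$. For an even test $\psi:\R^p\to[0,1]$ and a symmetric probability measure $G$ on $\Lambda$, define
\[
\mathcal R(\psi,G)=b\,\E_{\vec0}\psi+\int(1-\E_{\vec\lambda}\psi)\,G(d\vec\lambda)=1+\E_{\vec0}[(b-F_G)\psi].
\]
Here $\E_{\vec\lambda}$ refers to $N(\vec\lambda,\vec I_p)$, and $F_G$ is $F$ with $\nu$ replaced by $G$. The tests form a convex weak-$*$ compact subset of $L^\infty$, and the measures form a convex weakly compact set. The function $\mathcal R$ is affine and continuous in each argument. By the minimax theorem \citep{Sion}, it has a saddle point $(\psi^*,G^*)$.

Symmetrising the assumed test shows that the value is at most $be^{-J}+\alpha=2\alpha$. Taking $G$ uniform on $\{\pm\vec\lambda\}$ gives $1-\E_{\vec\lambda}\psi^*\le2\alpha$ on $\Lambda$. Since $\psi^*$ minimises $\mathcal R(\cdot,G^*)$, it vanishes almost everywhere on $\{F_{G^*}<b\}$. So this set has probability at most $2\alpha$ under every $\vec\lambda\in\Lambda$. It is convex and symmetric, and the $N(t\vec\lambda,\vec I_p)$ probability of such a set is nonincreasing in $t\ge0$ \citep{And}. Hence
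\begin{equation}\label{eq:lf}
\P_{t\vec\lambda}(F_{G^*}<b)\le2\alpha\qquad\text{for all }t\ge1,\ \vec\lambda\in\Lambda .
\end{equation}

Let $\nu$ be the distribution of $\sqrt g\,\vec\zeta$, with $\vec\zeta\sim G^*$ and $g$ independent and uniform on $(0,1)$. This gives a regular prior with $K=2$. Draw $\theta$ and $g$ from the prior and $\vec N'\sim N(\vec0,\vec I_p)$, all independently of the data, and put $\vec U=\sqrt g\,\vec T_\theta+\sqrt{1-g}\,\vec N'$. Integrating out $\vec N'$ shows that $B=\E[F_{G^*}(\vec U)\mid\vec D]$.

The event $\mathcal W=\{\sqrt g\cos\theta\ge1/c\}$ has a probability $w>0$ that depends only on $c$. Given $(g,\theta)$, we have $\vec U\sim N(\sqrt g\cos\theta\,\vec\lambda_0,\vec I_p)$. For $\vec\lambda_0\in s\Lambda$ with $s\ge c$, \eqref{eq:lf} gives $\P(F_{G^*}(\vec U)<b\mid\mathcal W)\le2\alpha$. By Markov's inequality, with probability at least $1-4\alpha$,
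\[
B\ge bw\,\P(F_{G^*}(\vec U)\ge b\mid\vec D,\mathcal W)\ge\tfrac12w\alpha e^J .
\]
The right side is at least $e^{J/2}$ if $C\ge2/w$. Theorem~\ref{thm:main} now gives (b).\qed

\subsection{Proof of Theorem \ref{thm:subset}}\label{sec:proofsubset}

The following lemma reduces contraction under both default priors to a lower bound on one Bayes factor.

\begin{lemma}\label{lem:transfer}
Let $B$ be computed under the invariant scaling. If $J_n\to\infty$ and $\P(\log B\ge J_n)\to1$, then the posterior contracts at rate $J_n^{-1/2}$ under either default prior. The vector $\vec\lambda_0$ may be random and independent of the errors.
\end{lemma}
\begin{proof}
For the invariant scaling, apply Theorem~\ref{thm:main} conditionally on $\vec\lambda_0$.

Under the original scaling, $\vec\lambda\sim N(\vec0,g'\vec P_M)$ given $(M,\theta,g')$, where $g'=g/\cos^2\theta$. If $\pi_\tau$ is the normal prior density, $(\theta,g')$ has density $s_*\pi_\tau(\tau)f(g'\cos^2\theta)$. Its ratio to the density $f(g')/\pi$ under the invariant scaling is
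\[
\pi s_*\,\pi_\tau(\tau)\left(\frac{n+g'}{n+g'\cos^2\theta}\right)^{a/2}.
\]
The last factor lies between $1$ and $\{1+(\tau-\tau_*)^2/s_*^2\}^{a/2}$. So the ratio is bounded above, and bounded away from zero for $|\tau-\tau_0|\le1$, uniformly in $n$ and $g'$. For $\delta\le1$, the posterior odds of $\{|\tau-\tau_0|>\delta\}$ under the original scaling are therefore at most a constant times those under the invariant scaling.
\end{proof}

Write $k=|M|$, and let $X$ be the average of $\|\vec P_M\vec T_\theta\|^2$ over $|\theta|\le\pi/4$. The cross term averages to zero, so
\[
X=c_1\|\vec P_M\vec T\|^2+(1-c_1)\|\vec P_M\vec S\|^2,\qquad c_1=\tfrac12+\tfrac1\pi>\tfrac34 .
\]
Its mean is $k+c_1\mu_M^2$ and its variance is at most $2k+4\mu_M^2$. By Chebyshev's inequality, $X\ge k+\frac34\mu_M^2$ with probability $1-O(1/I_M)\to1$.

Put $z=g/(1+g)$ and $z_0=\mu_M^2/\{2(\mu_M^2+k)\}\le1/2$. For $z\in[z_0/2,z_0]$ we have $\log(1-z)+z\ge-z^2$ and $kz/2\le\mu_M^2/4$. On the event above, therefore,
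\[
\frac k2\log(1-z)+\frac z2X\ge\frac38z\mu_M^2-\frac k2z^2\ge\frac{z\mu_M^2}8\ge\frac{I_M}{32}.
\]
Since $\mu_M^2\ge I_M\ge1$ and $k<n$, we have $z_0\ge1/(2n)$. The corresponding values of $g$ fill an interval in $(0,1]$ of length at least $1/(4n)$. Its prior probability is at least a constant times $n^{-2}$.

In \eqref{eq:posterior} and \eqref{eq:Fbma}, keep only the model $M$, these values of $g$ and the angles $|\theta|\le\pi/4$. Jensen's inequality in $\theta$ gives
\begin{equation}\label{eq:subsetB}
\log B\ge\frac{I_M}{32}-\log\binom pk-3\log n-O(1)\ge\frac{5I_M}{256}-O(1).
\end{equation}
Apply Lemma~\ref{lem:transfer} with $J_n=I_M/64$.\qed

\subsection{Proof of Theorem \ref{thm:iid}}\label{sec:proofiid}

\subsubsection{The upper bound}

Write $L=\log n$, $I=I(G_n)$, $b=A\sqrt L$, $t_1=b+2\sqrt L$ and $t_2=t_1+1$. Positive constants $c,C$ depend only on $A$ and $a$ and may change between lines, and $n$ is large. Let $T=\lambda+\xi$ with $\lambda\sim G_n$, and let $m$ be its density. For $t\ge0$, define
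\[
k_t(s)=\phi(t-s)-\phi(t+s)=2\phi(t)e^{-s^2/2}\sinh(st)
\]
and
\[
\Psi(t)=\P(|T|>t)-\P(|\xi|>t)=\E\int_0^{|\lambda|}k_t(s)\,ds,\qquad
v(t)=\E[\lambda\phi(t-\lambda)]=\tfrac12\E\big[|\lambda|\,k_t(|\lambda|)\big].
\]
Then $I=2p\int_0^\infty v^2/m$ and $0\le v\le bm$. The ratio $\Psi/\phi$ is nonnegative and nondecreasing. Put
\[
H=\max_{1\le t\le t_1}\min\{\Psi(t)^2/\phi(t),\ \Psi(t)\}\le1,
\]
and let $t^*$ attain the maximum. We compare both $I$ and $\log B$ with $pH$.

\paragraph{Step 1: the information.}
Let $t\le t_1$ and $\rho=2+bt_1\le CL$. The derivative of $\log\sinh x$ with respect to $\log x$ is $x\coth x\le1+x$. For $s\in[(1-1/\rho)|\lambda|,|\lambda|]$, it follows that
\[
k_t(s)\ge(1-1/\rho)^\rho\, k_t(|\lambda|)\ge\tfrac14k_t(|\lambda|).
\]
Integrating over this interval gives
\begin{equation}\label{eq:vPsi}
v(t)\le2\rho\,\Psi(t)\le CL\,\Psi(t),\qquad0\le t\le t_1 .
\end{equation}

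Suppose first that $\P(|\lambda|\le1)\ge1/2$. Then $m(t)=\phi(t)\E[e^{-\lambda^2/2}\cosh(\lambda t)]\ge c\phi(t)$. On $[0,t_1]$,
\[
v^2/m\le\min\{Cv^2/\phi,\ bv\}\le CL^2\min\{\Psi^2/\phi,\ \Psi\}\le CL^2H,
\]
where for $t<1$ the last step uses the monotonicity of $\Psi/\phi$. The range $t>t_1$ contributes at most $pb^2\P(|T|>t_1)\le pb^2n^{-2}\le C$ to $I$. Thus $I\le CpHL^{5/2}+C$.

If instead $\P(|\lambda|>1)>1/2$, then $\Psi(1)\ge c$, so $H\ge c$. The same bound follows from $I\le pb^2$. As $I\to\infty$, in both cases
\begin{equation}\label{eq:pH}
pH\ge c\,I\,L^{-5/2}.
\end{equation}

\paragraph{Step 2: one pair of hyperparameters.}
The model prior in \eqref{eq:modelprior} includes instruments independently with a uniformly distributed probability $w$. So \eqref{eq:Fbma} becomes
\[
F(\vec t)=\int_0^1\!\!\int_0^\infty\prod_{j=1}^p\{1-w+w\ell_g(t_j)\}\,f(g)\,dg\,dw,\qquad
\ell_g(t)=\frac{1}{\sqrt{1+g}}\exp\left(\frac{gt^2}{2(1+g)}\right).
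\]
Let $w_0=c_0\sqrt H/L$, where the constant $c_0\le1/2$ is chosen in Step 3. By \eqref{eq:pH}, $H\ge1/n$, so $1/n\le w_0\le1/2$ for large $n$. Put $h(t)=\log\{1-w_0+w_0\ell_1(t)\}$.

With probability tending to one, all coordinates of $\vec T$ and $\vec S$ are bounded by $t_1$ in absolute value. Consider the cube of side $n^{-2}$ with lower corner $(\theta,w,g)=(0,w_0,1)$. On it, the logarithm of the product, evaluated at $\vec T_\theta$, has partial derivatives bounded by $Cn^2$. Indeed, each term has derivative at most $n$ in $w$ and at most $CL$ in $\theta$ and $g$, in absolute value. The cube has prior probability at least $cn^{-7}$. Hence
\begin{equation}\label{eq:box}
\log B\ge\sum_{j=1}^ph(T_j)-CL
\end{equation}
with probability tending to one. Here the coordinates $T_j$ of $\vec T$ are independent copies of $T$.

\paragraph{Step 3: the size of the sum.}
Let $\tilde h(t)=h(\min(|t|,t_2))$ and $\tilde\ell(t)=\ell_1(\min(|t|,t_2))$. Then $\tilde h\le h$ and $|\tilde h|\le CL$. The function $\ell_1\phi$ is the $N(0,2)$ density, and $\ell_1^2\phi$ is constant. Therefore
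\[
\E\tilde\ell(\xi)\ge1-e^{-t_2^2/4}\ge1-w_0,\qquad\E\tilde\ell(\xi)^2\le C\sqrt L .
\]
For $z\ge-1/2$ we have $\log(1+z)\ge z-z^2$ and $|\log(1+z)|\le2|z|$. With $z=w_0(\tilde\ell-1)$, these give
\begin{equation}\label{eq:null}
-\E\tilde h(\xi)\le Cc_0^2HL^{-3/2},\qquad\E\tilde h(\xi)^2\le Cc_0^2HL^{-3/2}.
\end{equation}

The gain due to the signal is
\[
\Gamma=\E\tilde h(T)-\E\tilde h(\xi)=\int_0^{t_2}h'(t)\Psi(t)\,dt,\qquad\text{where}\quad h'(t)\ge\frac t4\min\{1,w_0\ell_1(t)\}.
\]
On $[t^*,t^*+L^{-1/2}]$ we have $\phi(t)\ge c\phi(t^*)$, and hence $\Psi(t)\ge c\Psi(t^*)$. On the same interval $\ell_1(t)\ge c\phi(t^*)^{-1/2}$. Thus
\[
\Gamma\ge cL^{-1/2}\min\left\{\Psi(t^*),\ \frac{w_0\Psi(t^*)}{\sqrt{\phi(t^*)}}\right\}\ge cL^{-1/2}\min\{H,\ w_0\sqrt H\}=c\,c_0HL^{-3/2}.
\]
The constants here and in \eqref{eq:null} do not depend on $c_0$. Fix $c_0$ so small that both bounds in \eqref{eq:null} are at most $\Gamma/2$. Then
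\[
\E\tilde h(T)\ge\Gamma/2,\qquad\E\tilde h(T)^2=\E\tilde h(\xi)^2+\int_0^{t_2}2hh'\Psi\le CL\Gamma .
\]
By \eqref{eq:pH}, $p\Gamma\ge cI/L^4$, and so $p\Gamma/L\to\infty$. Chebyshev's inequality gives $\sum_j\tilde h(T_j)\ge p\Gamma/4$ with probability at least $1-CL/(p\Gamma)\to1$. With \eqref{eq:box}, we obtain $\P(\log B\ge cI/L^4)\to1$. Lemma~\ref{lem:transfer} proves (a).

\subsubsection{The lower bound}

Let $F_G$ be $F$ with $\nu$ replaced by $G_n^{\otimes p}$. At angle $\theta$, the distribution of $\vec D$ has density $F_G(\vec T_\theta)$ with respect to the standard Gaussian measure. Under that measure, $\partial_\theta\vec T_\theta$ is standard Gaussian and independent of $\vec T_\theta$. Moreover, $\nabla\log F_G$ is the vector of conditional means in the definition of $I$. So $\partial_\theta\sqrt{F_G(\vec T_\theta)}$ has $L^2$ norm $\sqrt I/2$.

Total variation distance is at most the $L^2$ distance between the square roots of the densities. Integrating along the shorter arc gives the first claim. At distance $I^{-1/2}$, the two errors of any test sum to at least $1/2$. Applying this to the test that picks the angle nearer to the estimate gives the second claim.\qed

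\subsection{Proof of Proposition \ref{prop:plugin}}\label{sec:proofplugin}

The matrix $d\hat{\vec\Omega}$ is Wishart and independent of $\vec O\tp[\vec y:\vec x]$. Let $P$ be the joint distribution of $\hat{\vec\Omega}$, $\vec O\tp[\vec y:\vec x]$ and a posterior draw. Define $P^*$ in the same way, except that, given $\hat{\vec\Omega}$, the rows of $\vec O\tp[\vec y:\vec x]$ have covariance $\hat{\vec\Omega}$, with unchanged means. We have $\E\hat{\vec\Omega}^{-1}=d\vec\Omega^{-1}/(d-3)$, and $\E\log\det(\vec\Omega^{-1}\hat{\vec\Omega})\le0$ by Jensen's inequality. Hence
\[
\mathrm{KL}(P\,\|\,P^*)=\frac p2\,\E\left[\operatorname{tr}(\hat{\vec\Omega}^{-1}\vec\Omega)-2+\log\det(\vec\Omega^{-1}\hat{\vec\Omega})\right]\le\frac{3p}{d-3}.
\]
If $\vec\lambda_0$ is random, we include it in both distributions, and the bound is unchanged. For any event $\mathcal A$, the data processing inequality gives
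\begin{equation}\label{eq:entropy}
P(\mathcal A)\log\frac1{P^*(\mathcal A)}\le\frac{3p}{d-3}+\log2 .
\end{equation}
Under $P^*$, conditionally on $\hat{\vec\Omega}$, the model with known covariance holds exactly. Theorem~\ref{thm:main} thus bounds $P^*(\dist(\theta,\theta_0)>\delta,\ \log B\ge J)$, and \eqref{eq:entropy} gives the first claim.

Now let $d/n$ be bounded away from zero. By \eqref{eq:entropy}, events of vanishing $P^*$ probability have vanishing $P$ probability, so it suffices to prove contraction under $P^*$. Condition on a value of $\hat{\vec\Omega}$ within $n^{-1/4}$ of $\vec\Omega$; such values have probability tending to one. The constants in Lemma~\ref{lem:transfer} are uniform over them. By \eqref{eq:angle}, the vector $\vec\lambda_0$ is multiplied by a factor $s=1+O(n^{-1/4})$.

This changes $I_M$ by a factor $1+o(1)$, which the slack in \eqref{eq:subsetB} absorbs. For Theorem~\ref{thm:iid}(a), the derivative of $\Psi(t)$ with respect to $\log s$ is $2v(t)$. By \eqref{eq:vPsi}, applied with a larger $A$, the quantity $H$ changes by a factor $1+o(1)$. So \eqref{eq:pH} still holds, and Steps 2 and 3 apply as before.\qed

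\subsection{Proof of Corollary \ref{cor:sparse}}\label{sec:proofsparse}

Let $b=\sqrt{2r\log p}$. In the notation of Section~\ref{sec:proofiid}, $m(t)$ is of the same order as $\phi(t)+p^{-\vartheta}\phi(t-b)$ for $t\ge0$. Also $v(t)\le bp^{-\vartheta}\phi(t-b)$, with the reverse inequality up to a constant for $t\ge1$. Substituting $t=x\sqrt{2\log p}$ in $I=2p\int_0^\infty v^2/m$, Laplace's method gives
\[
\frac{\log I}{\log p}\to1+\max_{x\ge0}\min\left\{x^2-2\vartheta-2(x-\sqrt r)^2,\ -\vartheta-(x-\sqrt r)^2\right\}.
\]
The two concave quadratics peak at $2\sqrt r$ and $\sqrt r$, respectively. The first is the smaller one exactly when $x<x_0=(\vartheta+r)/(2\sqrt r)$. The maximum is therefore attained at $2\sqrt r$ if $r\le\vartheta/3$, at $x_0$ if $\vartheta/3\le r\le\vartheta$, and at $\sqrt r$ if $r\ge\vartheta$. In each case $I=p^{\kappa+o(1)}$. Parts (a) and (b) now follow from Theorem~\ref{thm:iid}.

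For (c), the slab variance of each $\lambda_j$ is at least $p^2$ under either scaling, for every $\theta$. The Bayes factor of $M$ against the empty model is thus at most $\prod_{j\in M}x_j$, where $x_j=p^{-1}\exp(\|\vec D_j\|^2/2)$ and $\vec D_j$ is the $j$th row of $\vec D$. By \eqref{eq:modelprior} and Maclaurin's inequality, the posterior odds against the empty model are at most
\[
\sum_{k=1}^p\binom pk^{-1}\sum_{|M|=k}\prod_{j\in M}x_j\le\sum_{k=1}^p\bar x^{\,k},\qquad\bar x=p^{-2}\sum_{j=1}^pe^{\|\vec D_j\|^2/2}.
\]
It remains to show that $\bar x\to0$ in probability.

Let $E_j$ be half the squared norm of the $j$th row of $\vec N$. It is standard exponential, so $\E[e^{E_j}1\{E_j\le z\}]=z$. Fix a small $\varepsilon>0$. With probability tending to one, all $E_j\le2\log p$, and $E_j\le(1-\vartheta+\varepsilon)\log p$ for all relevant $j$. On this event, the irrelevant instruments contribute at most $2p\log p$ to the expectation of $p^2\bar x$. Since $\|\vec D_j\|\le b+\sqrt{2E_j}$, the relevant ones contribute at most
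\[
p^{\,1-\vartheta+r+2\sqrt{r(1-\vartheta+\varepsilon)}+o(1)}.
\]
As $\varepsilon\to0$, the exponent tends to $(\sqrt r+\sqrt{1-\vartheta})^2<2$. For small $\varepsilon$ both contributions are $o(p^2)$, so $\bar x\to0$ in probability. Under the empty model the likelihood does not depend on $\tau$, which gives the last assertion.\qed

\end{document}
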